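# A sharp sparsity condition for high dimensional semiparametric discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when the Bayes risk can be attained in transnormal discriminant analysis if the standardized discriminant direction has squared $l_1$ norm at most $D$. The condition is $D\log(e+p/n)=o(n)$ when $p/n$ is bounded away from zero, and $D\log p=o(n^2)$ when $p=o(n)$. Nothing else is assumed about the correlation matrix or the class means. For bounded mean differences we also give a linear programming rule with excess risk $O(\sqrt{D\log p/n})$. This rate is optimal when $p\ge n^{1+\eta}$ for some $\eta>0$.

*Keywords:* Bayes risk, Gaussian copula, Hermite expansion, Minimax lower bound, Sparsity.

## 1. Introduction

When variables greatly outnumber observations, Fisher's rule can be as poor as a coin toss (Bickel & Levina, 2004). For Gaussian classes, sparsity of the discriminant direction restores consistency (Cai & Liu, 2011; Fan et al., 2012). Lin & Jeon (2003) relaxed normality by requiring it only after an unknown monotone transformation of each variable. For that model, Jiang & Leng (2016) showed that the Bayes risk is attainable in high dimensions if the $l_1$ norm of the direction grows slowly enough. In this paper we find the exact growth that can be allowed.

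### 1.1. The semiparametric model

Write $|v|_q$ for the $l_q$ norm, $I\{\cdot\}$ for an indicator, and $\phi,\Phi$ for the standard normal density and distribution function. The two classes X and Y satisfy
$$h(X)\sim N(0,\Gamma),\qquad h(Y)\sim N(\mu,\Gamma).$$
Here $h=(h_1,\dots,h_p)$ acts coordinatewise, each $h_j$ is strictly increasing and differentiable, $\mu\neq0$, and $\Gamma$ is a positive definite correlation matrix. A decreasing $h_j$ may be replaced by $-h_j$. We observe independent samples of sizes $n_1$ and $n_2$ from the two classes, and put $n=n_1+n_2$.

### 1.2. Attaining the Bayes risk under the semiparametric model

Let $Z$ come from either class with probability $1/2$, and define
$$\beta=\Gamma^{-1}\mu,\quad \Delta=\sqrt{\mu^\top\beta},\quad b=\beta/\Delta,\quad W=h(Z),\quad S=b^\top W-\Delta/2 .$$
The Bayes rule chooses class Y when $S>0$, and its risk is $R=\Phi(-\Delta/2)$. Let $R_n$ be the conditional misclassification rate of a possibly randomized rule built from the data. We study
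$$\mathcal M_n=\inf_{\text{rules}}\ \sup_{\Theta(D)}E(R_n-R),\qquad \Theta(D)=\{(h,\mu,\Gamma):|\beta|_1^2/\Delta^2\le D\},$$
where $p$ and $D$ may depend on $n$. We write $V=\sqrt D$. Since $b^\top\Gamma b=1$, we have $1\le|b|_1\le V$ on $\Theta(D)$.

Theorem 1 of Jiang & Leng (2016) gives $R_n-R\to0$ in probability for their SLPD rule when
$$D=o(\sqrt n/\log p).\tag{1}$$
It also requires that $|\mu|_\infty$, $1/\Delta$ and the eigenvalues of $\Gamma$ and $\Gamma^{-1}$ be bounded. Our main result, Theorem 2, drops all these side conditions and shows that $\mathcal M_n\to0$ **if and only if**
$$\min\Big\{\frac{D\log(e+p/n)}{n},\ \ \frac pn+\frac{D\log p}{n^2}\Big\}\to0.\tag{2}$$

The other classification results known to us for this model assume that $s=|\beta|_0$ is small. Han et al. (2013) and Mai & Zou (2015) also use irrepresentable conditions. Under bounded eigenvalues, Cai & Zhang (2019) obtained the optimal Gaussian rate $s\log p/n$, and Cai & Zhang (2021) treated sparse quadratic rules and their copula extension. Zhang et al. (2026) obtained excess risk $O(s\log(np)/n)$ for transnormal clustering, with bounded eigenvalues and $s=o(\sqrt{n/\log p})$. Chung et al. (2025) estimated the direction in a related latent model when $s\log p=o(n)$ and the condition number is bounded. Closest to our Theorem 1 is Corollary 2.4 of Zhao (2026). It compares the normal-score and population standard deviations of all linear combinations in terms of their $l_1$ norms, but does not concern the classification of a new observation.

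Bounded eigenvalues force $|b|_1^2=O(s)$. These classification results therefore do not reach the second term of (2), where $D$ can far exceed both $p$ and $n$. That term is due to the unknown margins: if $h$ is known and $p=o(n)$, Fisher's rule is consistent for every $D$. Establishing it, with the exact logarithm, is the main work of this paper.

## 2. Estimation method

The following is assumed throughout.

**Assumption 1.** $n_1\asymp n_2$, $p\ge2$ and $D\ge4$.

The restriction $D\ge4$ matters only for the lower bounds. Put $N=\lfloor\min(n_1,n_2)/5\rfloor$. A *block* is a set of $N$ observations from one class, and different blocks are disjoint. The letters $c,C$ denote positive constants, and $C_U$ may also depend on a bound $U$ for $|\mu|_\infty$.

Let $\hat F_j$ be the empirical distribution function of variable $j$ in one X block. For $q\geq 1$ define
$$\hat h_j^{(q)}(z)=\Phi^{-1}\Big(\frac{N\hat F_j(z)+q}{N+2q}\Big).$$
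Take $\hat h=\hat h^{(q)}$ with $q=2+\log p$. From two further blocks compute
$$\hat\mu=\frac1N\sum_{i=1}^N\hat h(Y_i),\qquad \hat\sigma(a)=\sqrt{\frac\pi2}\,\frac1N\sum_{i=1}^N|a^\top\hat h(X_i)|,$$
and solve the linear program
$$\hat b\in\arg\max\{a^\top\hat\mu:\ |a|_1\le V,\ \hat\sigma(a)\le1\}.\tag{3}$$
Assign $Z$ to class Y when $\hat b^\top\{\hat h(Z)-\hat\mu/2\}>0$. Program (3) is a mean absolute deviation version of the ROAD criterion of Fan et al. (2012). All proofs are in the Appendix.

**Lemma 1.** *Let $t=h_j(z)$, $u=\Phi(t)$ and $L_j(t)=\{\hat F_j(z)-u\}/\phi(t)$. For $1\le q\le N$,*
$$\{E|\hat h_j^{(q)}(z)-t|^q\}^{1/q}\le C\sqrt{\frac{q}{Nu(1-u)}},\tag{4}$$
$$\phi(t)\,E|\hat h_j^{(1)}(z)-t-L_j(t)|\le 2/N.\tag{5}$$

**Theorem 1.** *For every parameter in $\Theta(D)$ with $|\mu|_\infty\le U$, the rule based on (3) satisfies*
$$E(R_n-R)\le C_U\sqrt{D\log p/n}.$$

A single linear program thus relaxes (1) to $D=o(n/\log p)$, with no condition on $\Delta$ or on the eigenvalues of $\Gamma$.

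## 3. A two-stage procedure

Adding up the errors of the normal scores gives $\sqrt{D/n}$, which is useless once $D\ge n$. To go further, the labels must also be used to correct the scores. We first build subspaces that contain a good correction, and then choose a classifier from them.

Set aside three blocks from each class. Using fair coin tosses, form from the remaining data independent labelled draws $Z_1,\dots,Z_{2N-1}$ from the equal mixture of the classes. Put $Z_{2N}=Z$. We identify a function of $z$ with its vector of values at these $2N$ points. Fix $\epsilon\in(0,1/2)$.

(i) Without using the labels of the $Z_i$, construct a list $\mathcal L$ of subspaces of $\mathbb R^{2N}$, as described below.

(ii) Let $\mathcal C$ contain the labellings $(I\{v_i>0\})_{i\le 2N}$ for all $v$ in listed subspaces of dimension at most $\epsilon N$. Add all labellings obtained by thresholding one variable in either direction. Select the member of $\mathcal C$ with the fewest errors on $Z_1,\dots,Z_N$, breaking ties at random, and give $Z$ its last label.

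*List A* is used when $D\log(e+p/n)=o(n)$. Choose integers $s$ with $D=o(s)$ and $s\log(e+p/n)=o(n)$. List every subspace spanned by the constant and at most $s$ of the functions $\hat h_j^{(1)}$.

*List B* is used when $p=o(n)$ and $D\log p=o(n^2)$. Choose $T\geq1$ such that
$$T/\sqrt{\log p}\to\infty,\qquad TV=o(n),\tag{6}$$
and put $s=\lceil n/T\rceil$. Define
$$J(u)=\phi\{\Phi^{-1}(u)\},\qquad J_+(u)=J(\min(u,\tfrac12)),\qquad \tau_i=\{NJ_+(i/N)^2\}^{-1}.$$
Let $\hat\kappa_j$ be a median of variable $j$ in the first X block, and let $\chi_j=I\{z_j\le\hat\kappa_j\}$. Compute $\hat h_j^{(1)}$ from the second X block. Let $x_{j1}<\dots<x_{jN}$ be the values of variable $j$ in the third X block.

Let $\mathcal W$ be the set of $w\in\mathbb R^p$ with at most $s$ nonzero entries, each a power of $2$ in $[1/n,n^2]$. For $w\in\mathcal W$, let $\Xi_w$ be the matrix with columns
$$\sqrt{w_j\tau_i}\;I\{z_j\le x_{ji}\},\qquad j\le p,\quad i\ge2,\quad x_{ji}<\hat\kappa_j .$$
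Let $\mathcal V_w$ be spanned by the left singular vectors of $\Xi_w/\sqrt{2N}$ with singular value above $1$, together with
$$\chi_j,\qquad \chi_j\hat h_j^{(1)},\qquad I\{z_j\le x_{j1}\},\qquad j\le p.$$
Define $\mathcal V_w'$ in the same way from the second and third Y blocks, after replacing every observation $z$ by $-z$ and using the cut points $-\hat\kappa_j$. The list consists of the spaces $\mathrm{span}(1)+\mathcal V_w+\mathcal V'_{w'}$ with $w,w'\in\mathcal W$, constructed for each of the $2^p$ preliminary sign changes of the variables.

The next lemma supplies the right weights $w$. Let $H_m$ be the Hermite polynomials, orthonormal with respect to $\phi$. The lemma gives each variable a critical degree. Below that degree its Hermite polynomials can be predicted from those of all the variables with small coefficients. Above it they can be perturbed slightly so as to have small total covariance with them.

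**Lemma 2.** *Let $G\sim N(0,\Gamma)$, $e_{jm}=H_m(G_j)$ and $T\ge1$. Let $\alpha_j>0$, for $j$ in a set $A\subset\{1,\dots,p\}$, have sum at most $V$. There are integers $1\le m_j\le\lceil V^2\rceil$ such that the following hold for $j\in A$, with $w_j=\alpha_j\sqrt{m_j}$ and sums over $k\in A$.*

*(a) If $1\le m<m_j/2$, there are numbers $c_k$ with*
$$\sum_k\frac{c_k^2}{w_k}\le\frac2{m_j},\qquad E\Big[\Big(e_{jm}-\sum_kc_ke_{km}\Big)^2I\{|G_j|\le T\}\Big]\le\frac{CT\sqrt m}{m_j}.$$

*(b) If $m\ge2m_j$, there is a random variable $a_{jm}$ with*
$$E(a_{jm}-e_{jm})^2\le\frac{6m_j}m,\qquad\sum_kw_k|E(a_{jm}e_{km})|\le m_j .$$

**Proposition 1.** *Each list, under its stated condition, has $\log|\mathcal L|=o(n)$. Fix $U$ and take any sequence of parameters in $\Theta(D)$ with $|\mu|_\infty\le U$. Then some listed subspace has dimension $o_P(n)$ and contains a vector $v$ such that*
$$\frac1{2N}\sum_{i=1}^{2N}\min\{1,|v_i-S(Z_i)|\}\to0\quad\text{in probability}.$$

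**Theorem 2.** *Under Assumption 1, $\mathcal M_n\to0$ if and only if (2) holds. Condition (2) remains necessary when $\Delta$ is fixed at any positive constant.*

For example, the threshold for $D$ is $n/\log p$ when $p\ge n^{1+\eta}$, and $n$ when $p\asymp n$. It jumps to $n^2/\log p$ as soon as $p=o(n)$.

## 4. Lower bounds

Fix $\Delta_0>0$, and let $\mathcal M_n^0\le\mathcal M_n$ be the minimax excess risk over the part of $\Theta(D)$ where $\Delta=\Delta_0$. On this part $|\mu|_\infty\le\Delta_0$, by the Cauchy–Schwarz inequality.

**Theorem 3.** *There is $c>0$, depending only on $\Delta_0$, with the following properties.*

*(a) For every integer $1\le s\le p$,*
$$\mathcal M_n^0\ge c\min\{1,\ s\log(ep/s)/n,\ D/s\}.$$
*This holds even if $h$ is linear and the eigenvalues of $\Gamma$ lie in $[1/2,2]$.*

*(b) If $p\le\min(n,D)$, then*
$$\mathcal M_n^0\ge c\min\{1,\ \sqrt{D\log p}/n\}.$$

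Part (a) parallels the regression bounds of Raskutti et al. (2011). Suppose $p\ge n^{1+\eta}$ for a fixed $\eta>0$. Taking $s=\min\{n,\lceil\sqrt{nD/\log p}\,\rceil\}$ gives a lower bound of order $\min\{1,\sqrt{D\log p/n}\}$. The rate in Theorem 1 is then optimal, even under the side conditions of Jiang & Leng (2016). Part (b) varies only the transformations, so it holds even when $\mu$ and $\Gamma$ are known, provided $\min(D,n^2/\log p)$ exceeds a constant.

## 5. Discussion

Condition (2) settles consistency over $\Theta(D)$ for all relative sizes of $n$, $p$ and $D$. The rules that achieve it differ from SLPD, and we make no new claim about SLPD itself. Two questions remain open. The two-stage procedure uses exhaustive search, and we do not know whether a polynomial time rule covers all of (2). Also, when $p=o(n)$ we have located the threshold but have not proved a rate matching Theorem 3(b).

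## Appendix. Proofs

### A.1. Proof of Lemma 1

Let $\mathrm{kl}(u,v)$ be the Kullback–Leibler divergence between Bernoulli laws. Put $\delta^2=q/N$, $\hat F=\hat F_j(z)$ and $v=(\hat F+\delta^2)/(1+2\delta^2)$. Then $|v-\hat F|\le\delta^2$ and $\min(v,1-v)\ge\delta^2/3$.

The function $J$ is concave and vanishes at $0$ and $1$. Hence $J(x)\ge cx(1-x)$, and
$$J(u)/J(x)\ \text{ lies between }\ u/x\ \text{ and }\ (1-u)/(1-x).\tag{7}$$
Since $(\Phi^{-1})'=1/J$,
$$|\Phi^{-1}(v)-t|\le C\Big|\log\frac vu\Big|+C\Big|\log\frac{1-v}{1-u}\Big|.$$
Let $d=|\sqrt v-\sqrt u|$, so that $d^2\le2\delta^2+2\,\mathrm{kl}(\hat F,u)$. Then
$$\Big|\log\frac vu\Big|\le\frac{2d}{\sqrt{\min(u,v)}}\le\frac{2d(1+2d/\delta)}{\sqrt u}\le \frac{C\{\delta+\mathrm{kl}(\hat F,u)/\delta\}}{\sqrt u}.$$
The other logarithm is bounded in the same way. Chernoff's bound gives $P\{N\,\mathrm{kl}(\hat F,u)>x\}\le2e^{-x}$, so $\mathrm{kl}(\hat F,u)$ has $L^q$ norm at most $C\delta^2$. This proves (4).

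Now let $q=1$. By (7),
$$|J(u)\{\Phi^{-1}(v)-t\}-(v-u)|\le\int_u^v\frac{x-u}{x(1-x)}\,dx=\mathrm{kl}(u,v)\le\frac{u^2}v+\frac{(1-u)^2}{1-v}-1 .$$
For $B\sim\mathrm{Bin}(N,u)$ we have $E(B+1)^{-1}\le\{(N+1)u\}^{-1}$. The right side therefore has mean at most $1/(N+1)$. Together with $|v-\hat F|\le1/N$, this gives (5). ∎

### A.2. Proof of Theorem 1

We may assume $q\le N$, since otherwise the bound is trivial. Put $\delta=\sqrt{q/N}$, and let $E_Z$ and $P_Z$ refer to $Z=(z_1,\dots,z_p)$ alone. Define
$$\xi_j=|\hat h_j(z_j)-W_j|,\qquad \zeta=\max_j(E_Z\xi_j^{3/2})^{2/3}.$$
We have $E\{\Phi(W_j)\Phi(-W_j)\}^{-3/4}\le C_U$. So (4) and Minkowski's integral inequality give $E\zeta\le C_Up^{1/q}\delta\le C_U\delta$.

Since $|\hat h_j|\le C/\delta$, we have $\delta\xi_j\le C+|W_j|$. Given $\hat h$, and in either class, Hölder's inequality yields
$$\log Ee^{\delta\xi_j}\le\delta E(\xi_je^{\delta\xi_j})\le C_U\delta\zeta .$$
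The averages $\bar\xi_j$ over a fresh block thus satisfy
$$E\max_j\bar\xi_j\le\frac{\log p}{N\delta}+C_UE\zeta\le C_U\delta.$$
This controls the effect of replacing $\hat h$ by $h$ in $\hat\mu$ and $\hat\sigma$.

Let $\sigma(a)^2=a^\top\Gamma a$. After the replacement, the Gaussian maximal inequality gives $E|\hat\mu-\mu|_\infty\le C\delta$. Symmetrization and contraction give $E\sup_{|a|_1\le V}|\hat\sigma(a)-\sigma(a)|\le CV\delta$. For the actual estimators, therefore,
$$\varepsilon:=V\zeta+V|\hat\mu-\mu|_\infty+\sup_{|a|_1\le V}|\hat\sigma(a)-\sigma(a)|\quad\text{satisfies}\quad E\varepsilon\le C_UV\delta .$$

It remains to show that $R_n-R\le C\varepsilon$. The log likelihood ratio is $\Delta S$, so
$$R_n-R=E_Z\big[|\tanh(\Delta S/2)|\,I\{\text{the rule and the Bayes rule disagree}\}\big].\tag{8}$$
This is at most $1-2R\le\min(1,\Delta)$, so we may assume $\varepsilon\le\min(1,\Delta)/6$.

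The vector $b/(1+\varepsilon)$ is feasible in (3). Hence
$$\gamma:=\hat b^\top\mu/\Delta\ge1-\varepsilon-2\varepsilon/\Delta\ge\tfrac12,\qquad\sigma(\hat b)\le1+\varepsilon .$$
The estimated score equals $\gamma S+\omega G_0+r$. Here $G_0$ is standard normal and independent of $S$, $(E_Z|r|^{3/2})^{2/3}\le\varepsilon$, and
$$\omega^2=\sigma(\hat b)^2-\gamma^2\le\min\{2,\ C\varepsilon(1+1/\Delta)\}.$$
Disagreement implies $|S|\le4\omega|G_0|$ or $|S|\le4|r|$. The first event contributes to (8) at most
$$C\Delta\int|x|\,\phi(|x|-\Delta/2)\,e^{-x^2/(32\omega^2)}dx\le C\Delta e^{-c\Delta^2}\omega^2\le C\varepsilon .$$
Splitting at $|S|=1+\Delta/4$ and using Hölder's inequality, the second contributes at most
$$2\Delta\varepsilon\,P_Z(|S|\le1+\Delta/4)^{1/3}+P_Z(4|r|>1)\le C\varepsilon.\qquad∎$$

### A.3. Proof of Lemma 2

We first record that, for $T\geq1$,
$$\int_{-T}^TH_m^2\phi\le\frac{CT}{\sqrt{m+1}},\qquad\int_{-T}^T(H_m')^2\phi\le CT\sqrt m.\tag{9}$$
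The second bound follows from the first because $H_m'=\sqrt mH_{m-1}$. The first is trivial if $T^2>m+1$. Otherwise we use a classical energy argument. The function $\psi=H_m\sqrt\phi$ solves $\psi''+(m+\frac12-\frac{t^2}4)\psi=0$. So $\psi'^2+(m+\frac12-\frac{t^2}4)\psi^2$ has derivative $-t\psi^2/2$ and is largest at $0$. Its value there is at most $C\sqrt{m+1}$, since $H_{2k}(0)^2=\binom{2k}k4^{-k}$ and $H_{2k+1}(0)=0$. Thus $\psi^2\le C/\sqrt{m+1}$ for $t^2\le m+1$, which proves (9).

Let $\mathcal H_m$ be the $m$th Wiener chaos of $G$, with the $L^2$ inner product. Write $G_k=v_k^\top G^*$ with unit vectors $v_k$ and $G^*$ standard normal. We use two standard facts (Janson, 1997). First, $\mathcal H_m$ is isometric to the space of symmetric $m$-tensors, with $e_{km}$ corresponding to $v_k^{\otimes m}$. Second, for fixed $j$, every element of $\mathcal H_m$ is an orthogonal sum $\sum_{l=0}^mH_{m-l}(G_j)u_l$, where $u_l$ lies in the $l$th chaos of the part of $G^*$ orthogonal to $v_j$. In particular, with $\rho_k=\Gamma_{jk}$,
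$$e_{km}=\sum_{l=0}^m\binom ml^{1/2}\rho_k^{m-l}H_{m-l}(G_j)\,u_{kl},$$
where $u_{kl}$ does not depend on $m$.

For $m\le m'$, define $\Lambda:\mathcal H_m\to\mathcal H_{m'}$ by
$$\Lambda\{H_{m-l}(G_j)u_l\}=\Big\{\binom ml\Big/\binom{m'}l\Big\}^{1/2}H_{m'-l}(G_j)u_l .$$
The ratio in braces is at most $(m/m')^l$, and
$$\Lambda e_{jm}=e_{jm'},\qquad\Lambda^*e_{km'}=\rho_k^{m'-m}e_{km}.\tag{10}$$

*Choice of the degrees.* For positive weights $w$, put
$$\Psi_j(m,w)=\min\Big\{\|a\|^2+\frac1m\sum_kw_k\langle a,e_{km}\rangle^2:\ a\in\mathcal H_m,\ \langle a,e_{jm}\rangle=1\Big\}.$$
Let $M=\lceil V^2\rceil$. Given $(m_k)\in\{1,\dots,M\}^A$, set $w_k=\alpha_k\sqrt{m_k}$ and replace each $m_j$ by the least $m\ge1$ with $\Psi_j(m,w)\le2$. Taking $a=e_{jM}$ shows that $\Psi_j(M,w)\le1+V\sqrt M/M\le2$. We have therefore defined a nondecreasing map of $\{1,\dots,M\}^A$ into itself. Iterating from $(1,\dots,1)$ reaches a fixed point, and we use this point. Self-consistent weights of this kind are in the spirit of Lewis (1978).

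*Part (a).* Let $m'=m_j-1\ge2m$, so that $\Psi:=\Psi_j(m',w)>2$. The minimizer $a$ satisfies
$$a+\sum_kc_k'e_{km'}=\Psi e_{jm'},\qquad c_k'=w_k\langle a,e_{km'}\rangle/m'.$$
Moreover $\|a-e_{jm'}\|^2+m'\sum_kc_k'^2/w_k=\Psi-1$. Subtract $e_{jm'}$ from both sides of the first identity and divide by $\Psi-1>1$. This gives
$$e_{jm'}=r+\sum_kc_k''e_{km'},\qquad r\perp e_{jm'},\qquad\|r\|^2+m'\sum_kc_k''^2/w_k\le1 .$$
Apply $\Lambda^*$ and set $c_k=c_k''\rho_k^{m'-m}$. The bound on the $c_k$ follows, and by (10) the residual is $\Lambda^*r$. This residual has no component with $l=0$. By (9), and because the $u_l$ are orthogonal and independent of $G_j$,
$$E[(\Lambda^*r)^2I\{|G_j|\le T\}]\le CT\max_{1\le l\le m}\frac{(m/m')^l}{\sqrt{m-l+1}}\le\frac{CT\sqrt m}{m'}.$$
The last step uses $m/m'\le1/2$ and $l(m-l+1)\ge m$.

*Part (b).* Let $a$ attain $\Psi_j(m_j,w)\le2$. Then $1\le\|a\|^2\le2$ and $\sum_kw_k\langle a,e_{km_j}\rangle^2\le m_j$. Let $a'\in\mathcal H_{2m_j}$ correspond to the symmetrization of $a\otimes a$. It satisfies
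$$\|a'\|^2\le4,\qquad \langle a',e_{k,2m_j}\rangle=\langle a,e_{km_j}\rangle^2.$$
So $a'-e_{j,2m_j}$ has squared norm at most $3$ and no component with $l=0$. Take $a_{jm}=\Lambda a'$, where $\Lambda:\mathcal H_{2m_j}\to\mathcal H_m$. Both bounds follow from (10) and the bound on the ratio. ∎

### A.4. Proof of Proposition 1

We use Maurey's sampling argument (Pisier, 1981). For vectors $f_j$ in a Hilbert space there is a $\tilde b$ such that
$$|\tilde b|_0\le s,\qquad|\tilde b|_1\le V,\qquad\Big\|\sum_j(b_j-\tilde b_j)f_j\Big\|^2\le\frac Ds\max_j\|f_j\|^2,\tag{11}$$
and every nonzero $|\tilde b_j|$ is at least $1/s$. To see this, average $s$ independent vectors, each equal to $|b|_1\mathrm{sign}(b_j)$ times the $j$th unit vector with probability $|b_j|/|b|_1$. The last bound then holds in expectation.

**List A.** We have $\log|\mathcal L|\le s\log(e+p/n)+s\log(en/s)=o(n)$. Apply (11) with $f_j=W_j$. By (4), $E|\hat h_j^{(1)}(z_j)-W_j|\le C_U/\sqrt N$. Therefore
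$$E|\tilde b^\top\hat h^{(1)}(Z)-\Delta/2-S|\le C_U\big(\sqrt{D/s}+\sqrt{D/N}\big)\to0 .$$
The approximating function lies in a listed subspace of dimension at most $s+1=o(n)$.

**List B.** We have $\log|\mathcal L|\le Cp+C\min(p,s)\log\log n$. This is $o(n)$, since either $p\le\sqrt n$ or $s\le Cn/\sqrt{\log n}$. The rest of the proof has five steps.

*Step 1: reduction to a linear term.* Take the sign change for which all $\mu_j\ge0$. By Hoeffding's inequality, the cut points $\kappa_j=h_j(\hat\kappa_j)$ all lie in $[-1,1]$ with probability at least $1-2pe^{-cN}$. We condition on such values. Now
$$S=\sum_jb_j\chi_jW_j-\sum_jb_j(1-\chi_j)(\mu_j-W_j)+\sum_jb_j\mu_j(1-\chi_j)-\Delta/2 .$$
The last two terms lie in the span of $1$ and the $\chi_j$. The second sum has the form of the first, with the classes exchanged, $W$ replaced by $\mu-W$, and cut points $\mu_j-\kappa_j$. It is handled by $\mathcal V'_{w'}$. So it suffices to approximate $\sum_jb_j\chi_jW_j$ from some $\mathcal V_w$ of dimension $o_P(n)$, assuming only $-1\le\kappa_j\le U+1$. In this case
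$$\phi(t-\mu_j)\le C_U\phi(t),\qquad J_+\{\Phi(t)\}\le C_U\phi(t),\qquad t\le\kappa_j.\tag{12}$$

Write $\xi\approx\xi'$ when $E\min(1,|\xi-\xi'|)\to0$. Assume $n$ is so large that $T>U+1$, and put $\bar\chi_j=I\{-T\le W_j\le\kappa_j\}$. All the $\bar\chi_j$ equal the $\chi_j$ outside an event of probability at most $p\Phi(-T)$, which tends to $0$ by (6). By (5) and (12),
$$E\Big|\sum_jb_j\bar\chi_j\{\hat h_j^{(1)}(z_j)-W_j-L_j(W_j)\}\Big|\le C_UTV/N\to0 .$$
Also $E\{\bar\chi_jL_j(W_j)\}^2\le C_UT/N$. Apply (11) to these variables. The squared error is at most $C_UDT^2/n^2\to0$, so
$$\sum_jb_j\chi_j\hat h_j^{(1)}(z_j)-\sum_jb_j\chi_jW_j\approx\sum_j\tilde b_j\bar\chi_jL_j(W_j).\tag{13}$$
The first sum belongs to every $\mathcal V_w$. It remains to approximate the right side.

Apply Lemma 2 with $\alpha_j=|\tilde b_j|$ on the support $A$ of $\tilde b$. From now on sums over $j$ and $k$ run over $A$. Let $\bar w$ be obtained by rounding the weights $w_j$ up to powers of $2$, with zeros outside $A$. Since $1/s\le w_j\le2D$, we have $\bar w\in\mathcal W$ for large $n$. Given the cut points, these weights are not random.

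*Step 2: three bounds for the knots.* Fix $j$, and write $t_i=h_j(x_{ji})$ and $t_{N+1}=\infty$. For $t\le\kappa_j$, let $t^+$ be the least element of $\{t_1,\dots,t_N,\kappa_j\}$ that is at least $t$. For $g\in C^1[-T,\kappa_j]$, put $d_i=g(t_i)-g(\min(t_{i+1},\kappa_j))$ if $-T\le t_i<\kappa_j$, and $d_i=0$ otherwise. Then
$$g(t^+)=g(\kappa_j)+\sum_id_iI\{t\le t_i\},\qquad -T\le t\le\kappa_j.\tag{14}$$
Define the quadratic forms
$$\mathcal E_j(g)=\sum_{i\ge2}\frac{d_i^2}{\tau_i},\qquad\mathcal D_j(g)=N\int_{-T}^{\kappa_j}\{g(t)-g(t^+)\}^2\phi(t)^2dt .$$
We claim that, for every nonnegative function $f$ and every fixed $g$,
$$E\sum_i\tau_if(t_i)\le3\int f/\phi,\tag{15}$$
$$E\,\mathcal E_j(g)\le C_U\int_{-T}^{\kappa_j}g'^2\phi,\tag{16}$$
$$\sum_{m\ge1}m^{-1}E\,\mathcal D_j(H_{m-1})\le C_UT.\tag{17}$$
Below, $u=\Phi(t)$. By concavity and monotonicity, $J_+(x)/J_+(y)\le\max(1,x/y)$.

The left side of (15) equals $\int f(t)\phi(t)E(N\tau_{B+1})\,dt$ with $B\sim\mathrm{Bin}(N-1,u)$. We have
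$$E(B+1)^{-2}\le2E\{(B+1)(B+2)\}^{-1}\le2/(Nu)^2.$$
Hence $E(N\tau_{B+1})\le3/J_+(u)^2\le3/\phi(t)^2$, which proves (15).

For (16), let $B$ now be the number of knots below $t$. Let $\ell$ be the length of the spacing of the uniform sample $\Phi(t_i)$ that contains $u$. The Cauchy–Schwarz inequality on each interval between knots gives
$$\mathcal E_j(g)\le\int_{-T}^{\kappa_j}\frac{g'(t)^2}{\phi(t)}\,N\ell\,J_+(B/N)^2I\{B\ge2\}\,dt .$$
We have $E\ell\le2/(N+1)$. Deleting two points can only enlarge $\ell$, so $E\{\ell B(B-1)\}\le2Nu^2$. Since $B^2\le2B(B-1)$ for $B\ge2$,
$$E[N\ell J_+(B/N)^2I\{B\ge2\}]\le6J_+(u)^2 .$$
Now (12) gives (16).

For (17) we use the expansion
$$I\{G_j\le t\}-\Phi(t)=-\phi(t)\sum_{m\ge1}m^{-1/2}H_{m-1}(t)\,e_{jm}.\tag{18}$$
Put $u^+=\Phi(t^+)$ and $\varrho=\phi(t)/\phi(t^+)$. By Parseval's identity, (7) and $u^+\le\Phi(U+1)$,
$$\begin{aligned}\phi(t)^2\sum_m\frac{\{H_{m-1}(t)-H_{m-1}(t^+)\}^2}m&=\mathrm{Var}_G\big(I\{G_j\le t\}-\varrho I\{G_j\le t^+\}\big)\\&\le u(1-\varrho)^2+\varrho^2(u^+-u)\le C_U(u^+-u).\end{aligned}$$
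As $E(u^+-u)\le1/(N+1)$, integration proves (17).

*Step 3: the dimension of $\mathcal V_{\bar w}$.* Let $\mathbb H$ be the space of functions of $G$, modulo constants, with squared norm $\min_xE[(f-x)^2I\{|G|_\infty\le T\}]$. On $\mathbb H$ consider the operator
$$K=\sum_j\sum_{m\ge1}\frac{w_j}m\,e_{jm}\otimes e_{jm},$$
which has finite trace by (9). We bound $\mathrm{tr}\,K(1+K)^{-1}$, the effective dimension familiar from ridge regression (Caponnetto & De Vito, 2007).

The Hermite coefficients of a Lipschitz function $g$ satisfy $\sum_mm\hat g_m^2=\int g'^2\phi$. The ridge identity $\langle f,(1+FF^*)^{-1}f\rangle=\min_\theta\{\|f-F\theta\|^2+\|\theta\|^2\}$ therefore gives, for any Lipschitz functions $g_k$,
$$\langle f,(1+K)^{-1}f\rangle\le\Big\|f-\sum_kg_k(G_k)\Big\|_{\mathbb H}^2+\sum_k\frac1{w_k}\int g_k'^2\phi .$$
Take $f=e_{jm}$. If $m<m_j/2$, let $g_k$ equal $c_kH_m$ on $[-T,T]$, with $c_k$ from Lemma 2(a), and extend it continuously by constants. Otherwise let $g_k=0$. By (9) and Lemma 2(a), the right side is at most $CT\min(\sqrt m/m_j,1/\sqrt m)$. Hence
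$$\mathrm{tr}\,K(1+K)^{-1}\le CT\sum_jw_j\sum_m\frac1m\min\Big(\frac{\sqrt m}{m_j},\frac1{\sqrt m}\Big)\le CT\sum_j\frac{w_j}{\sqrt{m_j}}\le CTV .$$

Let $\mathcal U$ be spanned by the eigenvectors of $K$ with eigenvalue above $1$. Its dimension and the sum of the remaining eigenvalues are both at most $CTV$. Let $r_j(t)$ be the squared distance in $\mathbb H$ from $I\{G_j\le t\}$ to $\mathcal U$. By (18) and the orthonormality of the $H_{m-1}$,
$$\sum_jw_j\int r_j/\phi\le\sum_{j,m}\frac{w_j}m\,\mathrm{dist}^2(e_{jm},\mathcal U)\le CTV.\tag{19}$$

We now transfer this bound to the sample. Let $G^{(i)}$ be $h(Z_i)$ minus its class mean, and call $i$ good if $|G^{(i)}|_\infty\le T$. Let $\mathcal U_N\subset\mathbb R^{2N}$ consist of the vectors that, on the good points of each class, have the form $f(G^{(i)})+x$ with $f\in\mathcal U$ and $x\in\mathbb R$. Here $f$ and $x$ may depend on the class, and the remaining entries are free. This space is used only in the analysis. It satisfies
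$$E\dim\mathcal U_N\le CTV+4Np\Phi(-T)=o(n).$$

For fixed $t$, the expected squared distance from the vector $I\{W_j\le t\}/\sqrt{2N}$ to $\mathcal U_N$ is at most $r_j(t)+r_j(t-\mu_j)$. The knots are independent of the $Z_i$. By (15), (12) and (19), the part of $\Xi_{\bar w}/\sqrt{2N}$ orthogonal to $\mathcal U_N$ thus has expected squared Frobenius norm at most
$$6\sum_jw_j\int_{-\infty}^{\kappa_j}\frac{r_j(t)+r_j(t-\mu_j)}{\phi(t)}\,dt\le C_UTV .$$
The number of singular values above $1$ is at most $\dim\mathcal U_N$ plus that squared norm. Since $3p=o(n)$, we conclude that $E\dim\mathcal V_{\bar w}=o(n)$.

*Step 4: approximation of the linear term.* Fix the knots. For a family $f=(f_j)$ with $f_j\in L^2[-T,\kappa_j]$, define
$$Q(f)=\inf_{g_j\in C^1}\bigg[E_Z\Big\{\sum_j\bar\chi_j(f_j-g_j)(W_j)\Big\}^2+\sum_j\Big\{\frac{\mathcal E_j(g_j)}{w_j}+\frac{\mathcal D_j(g_j)}{\alpha_j}\Big\}\bigg].$$
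This is a squared distance from a linear subspace, so it is a nonnegative quadratic form. Taking $g=0$ shows that it is continuous. We claim that
$$E\,Q\{(\tilde b_jL_j)_j\}\le C_UTV/N.\tag{20}$$

Let $Q^{(m)}$ be the matrix of the form $x\mapsto Q\{(x_jH_{m-1})_j\}$. For vectors $y,y'$ of square integrable functions of $G$, define the semi-inner product
$$\langle y,y'\rangle_m=\sum_{j,k}\tilde b_j\tilde b_kQ^{(m)}_{jk}E(y_jy_k').$$
Let $e_m=(e_{jm})_j$. Different chaoses are orthogonal, so (18) gives
$$E[Q\{(\tilde b_jL_j)_j\}\mid\text{knots}]=\frac1N\sum_{m\ge1}\frac{\|e_m\|_m^2}m.\tag{21}$$
Taking $g=0$, and then $g=f$, in the definition of $Q$ gives
$$|Q^{(m)}_{jk}|\le\frac{C_UT}{\sqrt m},\qquad\|y\|_m^2\le\sum_j\nu_{jm}Ey_j^2,\tag{22}$$
where $\nu_{jm}=\alpha_j\{\mathcal E_j(H_{m-1})/\sqrt{m_j}+\mathcal D_j(H_{m-1})\}$. The first bound uses (9) and (12) on the diagonal, and then positive semidefiniteness. By (16) and (9),
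$$E\nu_{jm}\le C_U\alpha_j\{T\sqrt{m/m_j}+E\mathcal D_j(H_{m-1})\}.\tag{23}$$

Fix $m$. Split the indices into $A_0=\{j:m<2m_j\}$ and $A_i=\{j:2^i\le m/m_j<2^{i+1}\}$ for $i\ge1$. Let $e^{(i)}$ be the restriction of $e_m$ to $A_i$. For $i\geq1$, let $a^{(i)}$ have entries $a_{jm}$ on $A_i$ and zeros elsewhere. By (22), $\|e^{(0)}\|_m^2\le\sum_{j\in A_0}\nu_{jm}$.

If $i\ge1$ and $j,k\in A_i$, then $\alpha_k\le\sqrt2\,w_k/\sqrt{m_j}$. So (22) and Lemma 2(b) give
$$\|e^{(i)}\|_m^2\le2\langle a^{(i)},e^{(i)}\rangle_m+\|e^{(i)}-a^{(i)}\|_m^2\le C_U\sum_{j\in A_i}\Big\{T\alpha_j\sqrt{\frac{m_j}m}+\frac{m_j}m\nu_{jm}\Big\}.$$
By the Cauchy–Schwarz inequality, $\|e_m\|_m^2\le C\sum_{i\ge0}2^{i/4}\|e^{(i)}\|_m^2$. Together with (23), this yields
$$E\|e_m\|_m^2\le C_U\sum_j\alpha_j\Big\{T\min\Big(\frac m{m_j},\frac{m_j}m\Big)^{1/4}+E\mathcal D_j(H_{m-1})\Big\}.$$
The sum $\sum_mm^{-1}\min(m/m_j,m_j/m)^{1/4}$ is bounded by an absolute constant. Now (17) and (21) prove (20).

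*Step 5: conclusion.* Choose functions $g_j$, depending only on the blocks set aside, that attain the infimum in (20) to within $TV/N$. The right side of (13) is then $\approx\sum_j\bar\chi_jg_j(W_j)$. By (12) and the Cauchy–Schwarz inequality,
$$E_Z\sum_j\bar\chi_j|g_j(W_j)-g_j(W_j^+)|\le C_U\sqrt{\frac{TV}N}\Big\{\sum_j\frac{\mathcal D_j(g_j)}{\alpha_j}\Big\}^{1/2},$$
and the expectation of the right side tends to $0$. Let $d_{ji}$ be the jumps in (14) for $g_j$. The right side of (13) is therefore $\approx$
$$\sum_j\big[g_j(\kappa_j)\chi_j+d_{j1}I\{z_j\le x_{j1}\}\big]+\sum_j\sum_{i\ge2}d_{ji}I\{z_j\le x_{ji}\}.$$
The first sum lies in $\mathcal V_{\bar w}$. The second equals $\Xi_{\bar w}\theta$ for a vector $\theta$ with $|\theta|_2^2\le\sum_j\mathcal E_j(g_j)/w_j=o_P(1)$. By the definition of $\mathcal V_{\bar w}$, its Euclidean distance from that space is at most $\sqrt{2N}|\theta|_2$. Together with Steps 1 and 3, this proves the proposition. ∎

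### A.5. Proof of Theorem 2

*Sufficiency.* By splitting the sequence in two, we may assume that one fixed term of (2) tends to $0$, and we use the corresponding list. A subspace of dimension at most $\epsilon N$ produces at most $(2e/\epsilon)^{\epsilon N}$ labellings, by Sauer's lemma. There are at most $2p(2N+1)$ threshold labellings, and (2) implies $\log p=o(n)$. Hence
$$\log|\mathcal C|\le\epsilon N\log(2e/\epsilon)+o(n).$$

We now use the random split argument of Vapnik (1998). Permuting the $Z_i$ permutes the members of $\mathcal C$ accordingly. The probability of misclassifying $Z$ therefore equals the expected error rate of the selected labelling on the last $N$ points. Given the blocks set aside and the unordered labelled points, the first $N$ points form a uniformly random half. Hoeffding's inequality for sampling without replacement and a union bound give
$$ER_n\le E\min_{\mathcal C}\{\text{error rate on all }2N\text{ points}\}+C\sqrt{\epsilon\log(1/\epsilon)}+o(1).$$

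Choose $U$ with $\Phi(-U/2)=\epsilon$. If some $|\mu_j|>U$, thresholding variable $j$ at $h_j^{-1}(\mu_j/2)$ has risk at most $\epsilon$. Otherwise take $v$ from Proposition 1. Since $S$ has density at most $1$, the labellings by $v$ and by $S$ differ at $o_P(n)$ points, and the expected minimum is at most $R+o(1)$. This holds along every sequence of parameters, so
$$\limsup\mathcal M_n\le\epsilon+C\sqrt{\epsilon\log(1/\epsilon)}.$$
Now let $\epsilon\to0$.

*Necessity.* Suppose both terms of (2) stay above a positive constant along a subsequence. Passing to a further subsequence, either $p/n\to0$, or $p\ge c_1n$ for some $c_1\in(0,1]$.

In the first case $D\log p\ge cn^2$ eventually. Then $p\le\min(n,D)$, and Theorem 3(b) bounds $\mathcal M_n^0$ away from zero. In the second case take $s=\lceil c_1n/\log(e+p/n)\rceil\le\min(n,p)$. Both $s\log(ep/s)/n$ and $D/s$ are bounded away from zero, and Theorem 3(a) applies. ∎

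### A.6. Proof of Theorem 3

Both parts use Fano's method (Tsybakov, 2009) in the following submodel. Constants may depend on $\Delta_0$.

Let $k<p$. The variables $z_1,\dots,z_k$ are independent, with $h_j(z_j)\sim N(0,1)$ in both classes. Put
$$z_{k+1}=S_0-f(z_1,\dots,z_k),\qquad f=\sum_{j\le k}\lambda_jh_j(z_j).$$
Here $S_0$ is independent of $z_1,\dots,z_k$, with law $N(0,1)$ in class X and $N(\Delta_0,1)$ in class Y. Any remaining variables are independent standard normal.

This is a transnormal model with $h_{k+1}(t)=t/\sqrt{1+|\lambda|_2^2}$ and $\Delta=\Delta_0$. It has
$$|b|_1=|\lambda|_1+\sqrt{1+|\lambda|_2^2}\le1+2|\lambda|_1,$$
so it belongs to $\Theta(D)$ whenever $|\lambda|_1\le V/4$.

Let $P_0$ be the standard normal law on $\mathbb R^k$. Consider submodels indexed by $\sigma\in\Sigma$, $|\Sigma|\geq2$, with functions $f_\sigma$ and with laws $P_\sigma$ for $(z_1,\dots,z_k)$. Suppose that, for some function $f_0$, some $\epsilon\le1$ and all $\sigma\neq\sigma'$,
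$$\begin{gathered}E_0(f_\sigma-f_{\sigma'})^2\ge c\epsilon^2,\qquad E_0(f_\sigma-f_{\sigma'})^4\le C\epsilon^4,\\ E_0(dP_0/dP_\sigma)\le C,\qquad \mathrm{KL}(P_\sigma,P_0)+E_\sigma(f_\sigma-f_0)^2\le C\epsilon^2.\end{gathered}\tag{24}$$
We claim that $\mathcal M_n^0\ge c\epsilon^2$, provided $n\epsilon^2\le c_0\log|\Sigma|$ for a small enough constant $c_0$.

Put $d=f_\sigma-f_{\sigma'}$. By the Paley–Zygmund and Markov inequalities, $c\epsilon\le|d|\le C$ on a set of $P_0$-probability at least $c$. At a point of this set, the two Bayes thresholds for $z_{k+1}$ are $|d|$ apart, and the two Bayes rules disagree between them. On the middle third of that interval, the conditional class densities differ by at least $c|d|$ in both models. So any classifier has conditional excess risk at least $c\epsilon^2$ under $\sigma$ or under $\sigma'$.

One of these alternatives holds on a set of $P_0$-probability at least $c/2$. By (24) and the Cauchy–Schwarz inequality, $P_\sigma(F)\ge P_0(F)^2/C$ for every event $F$. Thus, for a suitable $c$, a classifier has excess risk below $c\epsilon^2$ for at most one $\sigma$. The law of the data under each $\sigma$ has divergence at most $Cn\epsilon^2$ from its law under $(P_0,f_0)$. Fano's inequality proves the claim.

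*Part (a).* Take $k=p-1$ and $h_j(t)=t$ for $j\le k$. Changing constants, we may assume $s\le k$. A greedy packing gives a set $\Sigma$ of vectors in $\{0,\pm1\}^k$ with $s$ nonzero entries, mutual Hamming distances at least $cs$, and $\log|\Sigma|\ge cs\log(ep/s)$. Set
$$\lambda=\epsilon\sigma/\sqrt s,\qquad f_0=0,\qquad \epsilon^2=c_2\min\{1,\ s\log(ep/s)/n,\ D/s\}.$$
Here $P_\sigma=P_0$ and each $f_\sigma$ is Gaussian, so (24) holds. For small $c_2$ we also have $|\lambda|_1\le V/4$ and $n\epsilon^2\le c_0\log|\Sigma|$. The eigenvalues of $\Gamma$ lie in $[1-\epsilon,1+\epsilon]$.

*Part (b).* Put $V'=\min(V,n/\sqrt{\log p})\ge\sqrt p$. We must show that $\mathcal M_n^0\ge cV'\sqrt{\log p}/n$. If $V'$ is bounded by a constant, then so is $p$, and (a) with $s=1$ suffices. Otherwise take
$$k=\lfloor p^{1/4}\rfloor,\qquad T=\sqrt{\log(ek)}\asymp\sqrt{\log p},\qquad\lambda_1=\dots=\lambda_k=\lambda_0:=V'/(4k).$$
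Since $k\le\sqrt{V'}$ and $V'$ is large, $\lambda_0\ge T$.

Consider the intervals $I_l=((l-1)/\lambda_0,\,l/\lambda_0]$ for $1\le l\le\lfloor\lambda_0T\rfloor$, with standard normal probabilities $r_l\ge\phi(T)/\lambda_0$. Put $M=k\lfloor\lambda_0T\rfloor$. Then
$$M\asymp V'\sqrt{\log p},\qquad M\le Cn,\qquad Mr_l\ge kT\phi(T)/2\ge c .$$
Let $\psi\neq0$ be a fixed smooth function with compact support in $(0,1)$ and integral zero. Define $g_l(t)=c\,\psi(\lambda_0t-l+1)\phi(l/\lambda_0)/\phi(t)$. Because $T\le\lambda_0$, a small $c$ gives
$$|g_l|\le1,\qquad|g_l'|\le\lambda_0,\qquad\int g_l\phi=0,\qquad\int g_l^2\phi\asymp r_l .$$

Put $\epsilon^2=c_2M/n$ and $a_l=\epsilon/\sqrt{Mr_l}\le C\epsilon$. For $\sigma\in\{\pm1\}^M$, let
$$h_j(t)=t+\lambda_0^{-1}\sum_l\sigma_{jl}a_lg_l(t),\qquad f_0=\lambda_0\sum_jz_j .$$
For small $c_2$ each $h_j$ is strictly increasing. On $I_l$, the density ratio $\phi(h_j)h_j'/\phi$ differs from $1$ by at most $Ca_l\le1/2$, and off these intervals it equals $1$. Since $\sum_{j,l}a_l^2r_l=\epsilon^2$, both $\chi^2$ divergences between $P_\sigma$ and $P_0$ are at most $C\epsilon^2$.

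Next, $f_\sigma-f_0=\sum_{j,l}\sigma_{jl}a_lg_l(z_j)$. Under $P_\sigma$ its variance and its absolute mean are both at most $C\epsilon^2$. This gives the second line of (24).

By the Varshamov–Gilbert bound, we can choose $\Sigma$ with mutual Hamming distances at least $cM$ and $\log|\Sigma|\ge cM$. Under $P_0$, $f_\sigma-f_{\sigma'}$ is a sum of $k$ independent centred variables bounded by $C\epsilon$, with total variance of order $\epsilon^2$. This gives the first line of (24). Finally, $n\epsilon^2=c_2M\le c_0\log|\Sigma|$ for small $c_2$. Hence $\mathcal M_n^0\ge cM/n$. ∎
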